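# Sharp $\mathcal H$-Consistency Bounds for Adversarial Sum Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known multi-class $\mathcal H$-consistency bound for adversarial sum losses contains an additive term, the difference of two minimizability gaps. This term can make the bound vacuous even for the family of all measurable functions. We prove a bound that holds under the same assumptions and is never weaker. For hypothesis sets closed under a simple post-processing, such as all measurable functions or all ReLU networks, the additive term becomes the smallest of three quantities: half of the previous term, $c-2$ times the minimizability gap of the target loss, and $\kappa_c$ times the best-in-class adversarial error. Here, $c$ is the number of classes, $\kappa_2=0$, $\kappa_3=\frac14$, and $\kappa_c=\frac12-\frac1{2c}$ for $c\ge4$. Thus, for every distribution, a surrogate minimizer has at most $3/2$ times the optimal adversarial error. We show that the first and third constants are optimal for every $c\geq 3$ and that the second has the optimal order. The bound extends to all adversarial comp-sum $\rho$-margin losses, again with optimal first and third constants.

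## 1 INTRODUCTION

A robust classifier must keep its prediction correct when its input is slightly perturbed. Neural networks often fail this requirement (Szegedy et al., 2013), and the usual remedy is to train them with the supremum of a surrogate loss over the allowed perturbations (Madry et al., 2017). What does a small surrogate error then imply about the adversarial zero-one error?

For two classes and all measurable functions, much is known. Convex surrogates are not consistent (Meunier et al., 2022). Frank and Niles-Weed (2023) characterized the consistent margin losses and proved that the excess adversarial error is at most the excess adversarial $\rho$-margin error. Frank (2025) gave bounds for other binary losses and noted that the multi-class extension was open.

For several classes, the available guarantees are $\mathcal H$-*consistency bounds* (Awasthi et al., 2022a,b). Awasthi et al. (2023, Theorem 1) proved such a bound for adversarial sum losses and based their PSAL algorithm on it. Mao et al. (2023, Theorem 5.2) extended it to comp-sum $\rho$-margin losses. To our knowledge, these remain the best guarantees for these losses (see also Zhong, 2025). Both involve the minimizability gap of the surrogate, which in the adversarial setting does not disappear as the hypothesis set grows. Can this gap be removed? If the sum loss is not consistent, how far from optimal can its minimizers be?

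We answer both questions. Instead of comparing conditional risks one point at a time, we edit the label rankings of a hypothesis so that they promote the prediction of a second hypothesis. The resulting bound depends on a new quantity, the *promotion gap*, which is zero whenever the hypothesis set can carry out these edits.

Section 2 fixes the notation. In Section 3, we explain the limitations of the existing bound and define the promotion gap. Section 4 contains the main theorem. In Section 5, we derive a guarantee for size-regularized ReLU networks that involves no surrogate gap. In Section 6, we prove lower bounds on the constants.

## 2 PRELIMINARIES

Let $\mathcal X$ be a closed subset of $\mathbb R^d$ and let $\mathcal Y=\{1,\dots,c\}$, with $c\ge2$. Fix a norm and $\gamma>0$, and let $B(x)=\{x'\in\mathcal X:\|x-x'\|\le\gamma\}$. A hypothesis is a Borel function $h\colon\mathcal X\times\mathcal Y\to\mathbb R$, and $\mathcal H_{\rm all}$ is the set of all hypotheses. Suprema of Borel functions over $B(x)$ are universally measurable in $x$, so the risks below are well defined. The adversarial zero-one loss is
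$$\ell_\gamma(h,x,y)=\sup_{x'\in B(x)}\mathbb 1\Big[h(x',y)\le\max_{y'\ne y}h(x',y')\Big].$$

Given a distribution over $\mathcal X\times\mathcal Y$, let $p(x,y)$ be the conditional probability of $y$ and let $p(x,S)=\sum_{y\in S}p(x,y)$. For a loss $\ell$, write $\mathcal R_\ell(h)=\mathbb E[\ell(h,x,y)]$ and $\mathcal R^*_{\ell,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_\ell(h)$. The *minimizability gap* is
$$\mathcal M_{\ell,\mathcal H}=\mathcal R^*_{\ell,\mathcal H}-\mathbb E_x\Big[\inf_{h\in\mathcal H}\sum_y p(x,y)\ell(h,x,y)\Big].$$

Fix $\rho>0$ and a Borel function $\Psi_\rho\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\rho,\infty)$. An example is the $\rho$-margin loss $\min\{1,\max\{0,1-t/\rho\}\}$. For $\tau\ge0$, let $\Phi^\tau(u)=\int_0^u(1+s)^{-\tau}ds$ and $\phi=\Phi^\tau/\Phi^\tau(1)$. We study the surrogate
$$L(h,x,y)=\sup_{x'\in B(x)}\phi\Big(\sum_{y'\ne y}\Psi_\rho\big(h(x',y)-h(x',y')\big)\Big).$$
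For $\tau=0$, $\phi$ is the identity and $L$ is the adversarial sum loss $\widetilde\Psi^{\rm sum}_\rho$ of Awasthi et al. (2023). For $\tau>0$, the family includes, up to scaling, the comp-sum $\rho$-margin losses of Mao et al. (2023). We set
$$w_k=\phi(k)-\phi(k-1),\qquad w=w_2,\qquad\theta=\frac{w}{1+w}.$$
Then $1=w_1\ge w_2\ge\dots>0$. For the sum loss, $w=1$ and $\theta=\frac12$.

A hypothesis set $\mathcal H$ is *locally $\rho$-consistent* if, for each $x$, some $h\in\mathcal H$ orders the labels in the same way throughout $B(x)$, with scores at least $\rho$ apart. It is *symmetric* if it is closed under permutations of the labels. Together, these conditions give the *$\rho$-ordering property*: for each $x$, every ordering of the labels is realized in this way. This is the form in which the two assumptions enter the proofs of Awasthi et al. (2023) and Mao et al. (2023).

## 3 THE PROMOTION GAP

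### 3.1 Motivation

Let $\Delta_{\mathcal H}=\mathcal M_{L,\mathcal H}-\mathcal M_{\ell_\gamma,\mathcal H}$. The two theorems just cited state that, for symmetric and locally $\rho$-consistent $\mathcal H$ and all $h\in\mathcal H$,
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}+\Delta_{\mathcal H}.\tag{1}$$
(The factor $\Phi^\tau(1)$ displayed by Mao et al. should be read as its inverse, as one noiseless point with $c=2$ shows. Our normalization absorbs it.)

When labels are deterministic, each gap equals the corresponding best-in-class error. Inequality (1) then reduces to $\mathcal R_{\ell_\gamma}(h)\le\mathcal R_L(h)$, which is immediate from $\ell_\gamma\le L$.

With noisy labels, (1) can be vacuous on very simple problems. Take the sum loss, $c=7$ and $\mathcal H=\mathcal H_{\rm all}$. Take two equally likely points whose balls intersect, with labels uniform on $\{1,2,3,7\}$ and on $\{4,5,6,7\}$. Predicting $7$ everywhere is optimal at both points, so $\mathcal M_{\ell_\gamma,\mathcal H}=0$. The minimal conditional surrogate risk is $\frac32$ at each point. However, a single ranking must serve both at a common perturbation, so $\mathcal R^*_{L,\mathcal H}=(1+\dots+6)/8$. Hence $\Delta_{\mathcal H}=\frac98>1$. Our bound has additive term zero on this example.

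### 3.2 Chains and Promotion Rules

A *chain* is a sequence $A_1\subseteq\dots\subseteq A_c=\mathcal Y$ with $|A_k|\le k$. A *chain map* is a Borel assignment of a chain $A(x)$ to each $x\in\mathcal X$. Its robust lists, worst-case ranks and top-$k$ errors are
$$I_k(x)=\bigcap_{x'\in B(x)}A_k(x'),\qquad r_A(x,y)=\min\{k:y\in I_k(x)\},\qquad e_k(A)=\mathbb P[y\notin I_k(x)].$$
Its risk is
$$\mathcal R(A)=\mathbb E\big[\phi(r_A(x,y)-1)\big]=\sum_{k=1}^{c-1}w_ke_k(A).\tag{2}$$
Without perturbations, such rank-weighted losses appear in the work of Usunier et al. (2009). We pass between hypotheses and chain maps by setting
$$A^h_k(x)=\big\{y:|\{z:h(x,z)\ge h(x,y)\}|\le k\big\},\qquad h_A(x,y)=\rho\sum_{k=1}^c\mathbb 1[y\in A_k(x)].$$
Finally, let $q_k(x)=\max_{|S|\le k}p(x,S)$ and $b_k=1-\mathbb E[q_k(x)]$. Thus $e_k(A)\ge b_k$, and $b_1$ is the standard, non-adversarial Bayes error.

**Lemma 1 (Reduction to ranks).** *For any hypothesis $h$, $A^h$ is a chain map with $e_1(A^h)=\mathcal R_{\ell_\gamma}(h)$ and $\mathcal R(A^h)\le\mathcal R_L(h)$. For any chain map $A$, $\mathcal R_L(h_A)\le\mathcal R(A)$. If $\mathcal H$ has the $\rho$-ordering property, then*
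$$\mathcal M_{\ell_\gamma,\mathcal H}=\mathcal R^*_{\ell_\gamma,\mathcal H}-b_1,\qquad\Delta_{\mathcal H}=\mathcal R^*_{L,\mathcal H}-\mathcal R^*_{\ell_\gamma,\mathcal H}-\sum_{k=2}^{c-1}w_kb_k\ge0.\tag{3}$$

A *promotion rule* $T$ maps a chain $A$ and a set $G$ of at most one label to a chain $A'$. We require each statement "$y\in A'_k$" to be a disjunction of at most $c^2$ conjunctions, each made of one to three statements of the form "$z\in A_j$" or "$z\in G$". Negations are not allowed. For hypotheses $h$ and $g$, let $T[h,g]$ be the chain map $x\mapsto T(A^h(x),A^g_1(x))$. It edits the ranking of $h$ at $x$ using only the prediction of $g$ at $x$.

**Definition 2 (Promotion gap).** *The promotion gap of $\mathcal H$ is*
$$\mathcal P_{\mathcal H}=\mathcal R^*_{L,\mathcal H}-\inf_{h,g\in\mathcal H}\ \min_T\ \mathcal R(T[h,g]).$$

The identity is a promotion rule, so $\mathcal P_{\mathcal H}\ge0$. By Lemma 1, $\mathcal P_{\mathcal H}$ is at most the approximation error $\mathcal R^*_{L,\mathcal H}-\mathcal R^*_{L,\mathcal H_{\rm all}}$. The definition is in the spirit of the post-processing gap that Błasiok et al. (2023) introduced for probability calibration. Below, ReLU networks may have any size, any weights, and skip connections.

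**Proposition 3 (Vanishing promotion gap).** *Each of the following hypothesis sets has the $\rho$-ordering property and satisfies $\mathcal P_{\mathcal H}=0$ for every distribution:*

*(a) all Borel functions of a fixed Borel feature map, with scores either unrestricted or confined to a closed interval of length at least $(c-1)\rho$;*

*(b) all ReLU networks applied to a fixed continuous feature map;*

*(c) any set of continuous hypotheses that approximates every continuous hypothesis uniformly on compact sets.*

Appendix A proves Lemma 1 and Proposition 3. Case (a) includes $\mathcal H_{\rm all}$, as well as hypotheses that are constant on the cells of a fixed finite partition.

## 4 $\mathcal H$-CONSISTENCY GUARANTEES OF ADVERSARIAL SUM LOSSES

Define
$$\kappa_2=0,\qquad\kappa_3=\max\Big\{\frac\theta2,\ \theta-\frac w3\Big\},\qquad\kappa_c=\Big(1-\frac1c\Big)\theta\quad(c\ge4),$$
and let $\Lambda_c=\phi(c-1)-1$. We write $[t]_+=\max\{t,0\}$.

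**Theorem 4 ($\mathcal H$-consistency bound of $L$).** *Let $\mathcal H$ be symmetric and locally $\rho$-consistent or, more generally, have the $\rho$-ordering property. For every $\tau\ge0$, every distribution and every $h\in\mathcal H$,*
$$\begin{aligned}\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le{}&\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}\\&+\min\Big\{\Delta_{\mathcal H}-\theta[\Delta_{\mathcal H}-\mathcal P_{\mathcal H}]_+,\ \ \mathcal P_{\mathcal H}+\Lambda_c\mathcal M_{\ell_\gamma,\mathcal H},\ \ \mathcal P_{\mathcal H}+\kappa_c\mathcal R^*_{\ell_\gamma,\mathcal H}\Big\}.\end{aligned}\tag{4}$$

The first term of the minimum never exceeds $\Delta_{\mathcal H}$. Thus (4) implies (1), and it is strictly stronger whenever $\mathcal P_{\mathcal H}<\Delta_{\mathcal H}$.

The proof is in Appendix B. The obstacle is that inserting a label into a top-$k$ list evicts another label. If different labels are evicted at different points of $B(x)$, the adversary can exploit all of them. For the second term, we evict according to a fixed priority, as in the stack algorithms for paging of Mattson et al. (1970). The lists then remain nested, and each robust list loses at most one label over the entire ball. For the third term, we promote a label only if its rank is at most a random threshold, whose law balances the gain against the surrogate loss of $h$. For the first term, we reorder only the top two labels.

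**Corollary 5 (Guarantees for adversarial sum losses).** *Let $L=\widetilde\Psi^{\rm sum}_\rho$ and let $\mathcal H$ be as in Proposition 3. For every distribution and every $h\in\mathcal H$,*
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}+\min\Big\{\tfrac12\Delta_{\mathcal H},\ (c-2)\mathcal M_{\ell_\gamma,\mathcal H},\ \kappa_c\mathcal R^*_{\ell_\gamma,\mathcal H}\Big\},$$
*where $\kappa_2=0$, $\kappa_3=\frac14$, and $\kappa_c=\frac12-\frac1{2c}$ for $c\ge4$.*

The second term does not involve the surrogate gap. By (3), $\mathcal M_{\ell_\gamma,\mathcal H}$ is the best adversarial error minus the standard Bayes error. Therefore, if some Bayes classifier in $\mathcal H$ is almost surely robust, the sum loss is $\mathcal H$-consistent at a linear rate under arbitrary label noise. Realizability is not needed.

The third term involves no gap. For any distribution and any number of classes, a surrogate estimation error of at most $\epsilon$ implies
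$$\mathcal R_{\ell_\gamma}(h)\le\tfrac32\mathcal R^*_{\ell_\gamma,\mathcal H}+\epsilon.$$
For $c=2$, the additive term vanishes, in agreement with the $\rho$-margin bound of Frank and Niles-Weed (2023).

The second and third constants are smaller for the usual comp-sum losses. For $\tau=1$, $\Lambda_c=\log_2c-1$ and $\theta\approx0.37$. For $\tau=2$, $\Lambda_c=1-2/c$ and $\theta=\frac14$. Also, $\mathcal R_L(h)$ may be replaced in (4) by the risk of any loss that dominates $L$. This sharpens the guarantee for smooth adversarial losses (Awasthi et al., 2023, Corollary 2) in the same way.

## 5 REGULARIZED ALGORITHM

Networks of bounded size need not have a zero promotion gap. However, a promotion adds few units beyond those of $h$ and $g$, so a size penalty can replace the closure property. Błasiok et al. (2023) use this argument for calibration. Let $|h|$ be the number of units of a ReLU network $h$, and consider, for $\lambda>0$,
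$$\min_h\ \mathcal R_L(h)+\lambda|h|.\tag{5}$$

**Theorem 6 (Guarantee for regularized networks).** *There is an absolute constant $C$ with the following property. If $h$ solves (5) to within $\epsilon$, then every ReLU network $g$ satisfies*
$$\mathcal R_{\ell_\gamma}(h)\le\mathcal R_{\ell_\gamma}(g)+\min\big\{\Lambda_c(\mathcal R_{\ell_\gamma}(g)-b_1),\ \kappa_c\mathcal R_{\ell_\gamma}(g)\big\}+\lambda(|g|+Cc^4)+\epsilon.$$

Appendix C gives the proof. The comparator $g$ is judged only by its adversarial error and its size. Its margins and its ranking of the other labels play no role.

## 6 ANALYSIS OF TIGHTNESS

In the next two theorems, $\mathcal X=\mathbb R^d$ for a suitable $d$, the norm is $\ell_\infty$, and $\mathcal H=\mathcal H_{\rm all}$, so that $\mathcal P_{\mathcal H}=0$. The parameters $\gamma$ and $\rho$ and the function $\Psi_\rho$ are arbitrary.

**Theorem 7 (Optimality of the first and third constants).** *Let $c\ge3$, $\tau\ge0$ and $\eta\in(0,1)$.*

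*(i) For some distribution, a minimizer $h$ of $\mathcal R_L$ satisfies $\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}=(1-\theta)\Delta_{\mathcal H}>0$.*

*(ii) For some distribution with $\mathcal R^*_{\ell_\gamma,\mathcal H}>0$ and some $h$,*
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\ge\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}+(1-\eta)\kappa_c\mathcal R^*_{\ell_\gamma,\mathcal H}.$$
*If $c\ge4$ or $\tau=0$, this $h$ can be chosen to minimize $\mathcal R_L$.*

*Both distributions have finite support and deterministic labels.*

The proof is in Appendix D. The worst-case approximation ratio of sum loss minimizers is therefore exactly $1$ for two classes, $\frac54$ for three, and $\frac32-\frac1{2c}$ for $c\ge4$.

For deterministic labels, $\mathcal M_{\ell_\gamma,\mathcal H}=\mathcal R^*_{\ell_\gamma,\mathcal H}$, so $c-2$ can be replaced by $\frac12$ in Corollary 5. With label noise, linear growth in $c$ is unavoidable.

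**Theorem 8 (Optimal order of the second constant).** *Let $\tau=0$ and $c\ge17$. There is a finitely supported distribution for which $\mathcal R_L$ attains its minimum and every minimizer $h$ satisfies*
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\ge\Big(\frac c{16}-1\Big)\mathcal M_{\ell_\gamma,\mathcal H}>0.$$

The proof is in Appendix E.

The promotion gap cannot be dropped from (4) either. Take $c=2$, $\tau=0$ and the $\rho$-margin loss. Let $x_1,x_2$ have disjoint balls, labels $1,2$ and masses $\frac23,\frac13$. Let $f$ equal $\rho/2$ on $B(x_1)$ and $-\rho/2$ elsewhere, and let $\mathcal H=\{0,\rho,f\}^2$. This set is symmetric and locally $\rho$-consistent. The hypothesis $(f,0)$ has adversarial error $0$ and surrogate error $\frac12$. Both errors of $(\rho,0)$ equal $\frac13$, and every other hypothesis has surrogate error at least $\frac23$. Thus $\mathcal P_{\mathcal H}=\Delta_{\mathcal H}=\frac13$, all three terms of the minimum equal $\frac13$, and (4) is an equality at $(\rho,0)$.

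## 7 CONCLUSION

We strengthened the $\mathcal H$-consistency bounds for adversarial sum and comp-sum losses, and determined the exact worst-case cost of minimizing the sum loss over all measurable functions. For hypothesis sets with a large promotion gap, which may include linear or norm-bounded models, our bound can coincide with the earlier one. The results concern population risks and do not address the cost of optimization. The exact coefficient of $\mathcal M_{\ell_\gamma,\mathcal H}$ remains open, as do the optimal constants in a fixed dimension.

## A PROOFS OF LEMMA 1 AND PROPOSITION 3

### A.1 Proof of Lemma 1

The sets $A^h_k(x)$ are nested and $A^h_c(x)=\mathcal Y$. Applying the definition to the member of $A^h_k(x)$ with the smallest score gives $|A^h_k(x)|\le k$. The set $A^h_1(x)$ consists of the strict maximizer of the scores, if there is one. Hence $e_1(A^h)=\mathcal R_{\ell_\gamma}(h)$.

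Let $r=r_{A^h}(x,y)$. If $r\ge2$, then $y\notin A^h_{r-1}(x')$ for some $x'\in B(x)$. At least $r-1$ other labels score at least as high as $y$ at $x'$, and each contributes $1$ to the sum in $L$. Thus
$$L(h,x,y)\ge\phi(r_{A^h}(x,y)-1),\tag{6}$$
which also holds for $r=1$. Taking expectations gives $\mathcal R(A^h)\le\mathcal R_L(h)$.

Now let $r=r_A(x,y)$ and $x'\in B(x)$. Every $z\notin A_r(x')$ satisfies $h_A(x',y)-h_A(x',z)\ge\rho$. At most $r-1$ labels therefore contribute to the sum, and $L(h_A,x,y)\le\phi(r-1)$.

By (6) and $|I_k(x)|\le k$, the conditional $L$-risk at $x$ is at least $\sum_{k<c}w_k(1-q_k(x))$. The conditional $\ell_\gamma$-risk is at least $1-q_1(x)$. Both values are attained by a hypothesis that orders the labels by decreasing $p(x,\cdot)$ throughout $B(x)$, with scores at least $\rho$ apart. This gives the identities in (3). The inequality follows from $\mathcal R_L(h)\ge\mathcal R_{\ell_\gamma}(h)+\sum_{k=2}^{c-1}w_kb_k$. □

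### A.2 Continuous Implementation of a Rule

**Lemma 9.** *Let $h,g$ be continuous and let $A'=T[h,g]$. There are hypotheses $f_1,f_2,\dots$, each computed from the outputs of $h$ and $g$ by at most $Cc^4$ ReLU units, with the following property. If hypotheses $\tilde f_t$ satisfy $|\tilde f_t-f_t|\le\rho/2$ on $\{\|x\|\le t\}\times\mathcal Y$, then $\limsup_t\mathcal R_L(\tilde f_t)\le\mathcal R(A')$.*

*Proof.* Let $h_{(j)}(x)$ be the $j$-th largest score. For $j<c$, the function $[h(x,z)-h_{(j+1)}(x)]_+$ is positive exactly when $z\in A^h_j(x)$. For $j=c$, use the constant $1$. Treat $A_1^g$ in the same way.

In the formula for "$y\in A'_k$", replace the elementary statements by these functions, conjunctions by minima, and disjunctions by maxima. An empty disjunction becomes $0$. This gives a continuous function $a_k(x,y)\ge0$ that is positive exactly when $y\in A'_k(x)$. Set
$$f_t(x,y)=2\rho\sum_{k=1}^c\min\{1,t\,a_k(x,y)\}.$$
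A minimum or maximum of two numbers takes $O(1)$ units. Sorting takes $O(c^2)$ units, as does each of the $c^2$ functions $a_k(\cdot,y)$.

Fix $(x,y)$ and let $r=r_{A'}(x,y)$. For $k\ge r$, the function $a_k(\cdot,y)$ has a positive minimum on the compact set $B(x)$. Hence, for large $t$, $f_t(x',y)\ge2\rho(c-r+1)$ for all $x'\in B(x)$. For $z\notin A'_r(x')$, we have $f_t(x',z)\le2\rho(c-r)$.

For large $t$, it follows that $\tilde f_t(x',y)-\tilde f_t(x',z)\ge\rho$ for all such $x'$ and $z$, so $L(\tilde f_t,x,y)\le\phi(r-1)$. Since $L$ is bounded, the reverse Fatou lemma concludes the proof. □

### A.3 Proof of Proposition 3

In cases (a) and (b), constant hypotheses give the $\rho$-ordering property. In case (c), approximate on $B(x)$ constant scores that are $2\rho$ apart.

It remains to show that $\mathcal R^*_{L,\mathcal H}\le\mathcal R(A')$ for each $A'=T[h,g]$ with $h,g\in\mathcal H$. In case (a), $h_{A'}$ is a Borel function of the features with values in $[\rho,c\rho]$. A constant shift of it lies in $\mathcal H$, and Lemma 1 applies. In case (b), apply Lemma 9 with $\tilde f_t=f_t$. In case (c), apply it with approximations $\tilde f_t\in\mathcal H$. □

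## B PROOF OF THEOREM 4

Fix hypotheses $h$ and $g$. Write $A=A^h$, $G=A_1^g$ and $J(x)=\bigcap_{x'\in B(x)}G(x')$, so that $|J(x)|\le1$ and $\mathcal R_{\ell_\gamma}(g)=\mathbb P[y\notin J(x)]$. Let
$$\mathcal T=\sum_{k=2}^{c-1}w_ke_k(A),\qquad\delta_2=e_2(A)-b_2\ge0.$$
By Lemma 1,
$$\mathcal R_{\ell_\gamma}(h)+\mathcal T\le\mathcal R_L(h).\tag{7}$$
We denote the robust lists of $A'=T[h,g]$ by $I'_k$, and drop the argument $x$ when it is fixed. In every rule, $A'_c=\mathcal Y$.

### B.1 Reordering the Top Two Labels

**Lemma 10.** *Some rule satisfies $\mathcal R(A')\le\mathcal R_{\ell_\gamma}(g)+\mathcal T+\delta_2$.*

*Proof.* Let $A'_k=A_k$ for $k\ge2$. Put $y$ in $A'_1$ if $y\in G\cap A_2$, or if there are $z>y$ and $s\notin\{y,z\}$ with $y,z\in A_2$ and $s\in G$. The second alternative can hold only when $G\cap A_2=\emptyset$, and then only for $y=\min A_2$. Thus $A'$ is a chain.

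By (2), it suffices to show that $e_1(A')\le\mathcal R_{\ell_\gamma}(g)+\delta_2$. This is the expectation of the pointwise inequality
$$p(J)-p(I'_1)\le q_2-p(I_2).$$
If $J\subseteq I_2$, which includes the case $J=\emptyset$, then $J\subseteq I'_1$ and the inequality holds. Otherwise, $J=\{s\}$ with $s\notin I_2$.

- If $|I_2|\le1$, then $q_2\ge p(I_2)+p(s)$, and the inequality holds.
- If $I_2=\{y,z\}$ with $y<z$, then $A_2=\{y,z\}$ throughout $B(x)$, so $I'_1=\{y\}$. The inequality reduces to $p(s)+p(z)\le q_2$. □

### B.2 Eviction by a Fixed Priority

**Lemma 11.** *Some rule satisfies $\mathcal R(A')\le\mathcal R_{\ell_\gamma}(g)+\mathcal T+\Lambda_c(\mathcal R_{\ell_\gamma}(g)-b_1)$.*

*Proof.* For $k<c$, put $y$ in $A'_k$ if one of the following holds:

- $y\in G$;
- $y\in A_k$ and $z\in A_k$ for some $z>y$;
- $y\in A_k$ and $s\in A_k\cap G$ for some $s$.

These conditions are monotone in $A_k$, so the sets $A'_k$ are nested. If $A_k$ meets $G$, then $A'_k=A_k$. Otherwise, $A'_k$ is obtained by deleting the largest label of $A_k$, if any, and adding $G$. Thus $|A'_k|\le k$ and $A'_1=G$. In particular, $e_1(A')=\mathcal R_{\ell_\gamma}(g)$.

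Fix $x$ and $2\le k<c$. If $J$ meets $I_k$, then $A'_k=A_k$ throughout $B(x)$, so $I'_k=I_k$. Otherwise, $J$ is disjoint from $I_k$ and is contained in $I'_k$. Moreover, every label of $I_k$ other than the largest lies in $I'_k$, by the second condition with $z=\max I_k$. In both cases,
$$p(I_k)-p(I'_k)\le q_1-p(J).$$
Taking expectations gives $e_k(A')\le e_k(A)+\mathcal R_{\ell_\gamma}(g)-b_1$. Now sum with weights $w_k$ and use $\sum_{k=2}^{c-1}w_k=\Lambda_c$. □

### B.3 Promotion with a Random Threshold

**Lemma 12.** *Some rule satisfies $\mathcal R(A')\le(1+\kappa_c)\mathcal R_{\ell_\gamma}(g)+\mathcal T$.*

*Proof.* For a pair $(x,y)$, let $r=\max\{2,r_A(x,y)\}$ and $r'=r_{A'}(x,y)$. Then $\mathcal T=\mathbb E[\phi(r-1)-1]$. We construct a random rule $T$ such that, for all $(x,y)$,
$$\mathbb E_T[\phi(r'-1)]\le\begin{cases}\phi(r-1)-1,&y\in J(x),\\ \phi(r-1)+\kappa_c,&y\notin J(x).\end{cases}\tag{8}$$
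Integrating (8) proves the bound on average over $T$, and hence for some $T$.

For $2\le m\le c$ and $j\in\mathcal Y$, define $T_{m,j}$ by
$$A'_k=\begin{cases}(G\cap A_m)\cup N_k,&k<m,\\A_k,&k\ge m,\end{cases}$$
where $N_1=\emptyset$, $N_2=A_2\cap\{j\}$, and $N_k=A_{k-1}$ for $k\ge3$. The sets $N_k$ are nested, $|N_k|\le k-1$, and $N_k\subseteq A_m$ for $k<m$. So $T_{m,j}$ is a promotion rule. It is a truncated form of the move-to-front rule for lists (see Sleator and Tarjan, 1985). The definition gives four facts:

1. If $m\ge r$ and $y\in J(x)$, then $r'=1$.
2. If $m\le r$, then $r'\le r$.
3. If $m>r$, then $r'\le r+1$.
4. If $r=2$ and $j=y$, then $r'\le2$.

*Case $c=2$.* Here $m=r=2$, and facts 1 and 2 give (8).

*Case $c\ge4$.* Draw $j$ uniformly. Independently, draw $m\in\{2,\dots,c\}$ with $\mathbb P[m\ge k]=1/\phi(k-1)$ for $2\le k\le c$. If $y\in J(x)$, facts 1 and 2 give
$$\mathbb E_T[\phi(r'-1)]\le\Big(1-\frac1{\phi(r-1)}\Big)\phi(r-1)=\phi(r-1)-1.$$
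If $y\notin J(x)$, facts 2 to 4 give
$$\mathbb E_T[\phi(r'-1)]-\phi(r-1)\le\begin{cases}(1-\frac1c)\,w_2/\phi(2)=\kappa_c,&r=2,\\ w_r/\phi(r)\le w_3/\phi(3),&3\le r<c,\\0,&r=c.\end{cases}$$
Since $\kappa_c\ge\frac34\theta$, it remains to check that $w_3/\phi(3)\le\frac34\theta$. The weight $w_k$ is proportional to $\int_k^{k+1}u^{-\tau}du$. Comparing integrands gives $w_2/w_3\ge(4/3)^\tau$ and $w_1/w_2\le2^\tau$. Therefore
$$\frac{\theta\,\phi(3)}{w_3}=\frac{w_2}{w_3}+\theta\ge\Big(\frac43\Big)^\tau+\frac1{1+2^\tau}\ge\frac43.$$
In the last step, the first summand suffices if $\tau\ge1$. If $\tau\le1$, the summands are at least $1$ and $\frac13$.

*Case $c=3$.* Define one more rule $U_j$ by
$$A'_1=G\cap\big(A_2\cup(\mathcal Y\setminus\{j\})\big),\qquad A'_2=A'_1\cup(A_2\setminus\{j\}).$$
If $j\in A'_1$, then $A'_2=A_2$. Otherwise, $A'_2\subseteq\mathcal Y\setminus\{j\}$. So $A'$ is a chain.

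Under each of $T_{2,j}$, $U_j$ and $T_{3,j}$, a pair with $y\in J(x)$ and $r=2$ has $r'=1$, and a pair with $y\notin J(x)$ and $r=3$ has $r'\le3$. These pairs satisfy (8). For the other two types of pairs and uniform $j$, we have the following bounds.

| | $T_{2,j}$ | $U_j$ | $T_{3,j}$ |
|---|---|---|---|
| $y\in J(x)$, $r=3$: lower bound $\alpha$ on $\mathbb P[r'=1]$ | $0$ | $2/3$ | $1$ |
| $y\notin J(x)$, $r=2$: upper bound $\beta$ on $\mathbb P[r'=3]$ | $0$ | $1/3$ | $2/3$ |

A mixture of two adjacent columns achieves $\alpha=1/(1+w)$ with $\beta=\max\{\alpha/2,\alpha-1/3\}$. The expected costs of the two types are then at most $(1-\alpha)(1+w)=\phi(2)-1$ and $1+w\beta=1+\kappa_3$. This proves (8). □

### B.4 End of the Proof

Let
$$E(h)=\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}-\mathcal R_L(h)+\mathcal R^*_{L,\mathcal H}.$$
By (7),
$$E(h)\le\mathcal R^*_{L,\mathcal H}-\mathcal R^*_{\ell_\gamma,\mathcal H}-\mathcal T.\tag{9}$$
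For $h,g\in\mathcal H$ and any rule, Definition 2 gives $\mathcal R^*_{L,\mathcal H}\le\mathcal P_{\mathcal H}+\mathcal R(A')$. Insert this into (9), apply Lemmas 10 to 12, and let $\mathcal R_{\ell_\gamma}(g)$ tend to $\mathcal R^*_{\ell_\gamma,\mathcal H}$. Using (3), we obtain
$$E(h)\le\mathcal P_{\mathcal H}+\min\big\{\delta_2,\ \Lambda_c\mathcal M_{\ell_\gamma,\mathcal H},\ \kappa_c\mathcal R^*_{\ell_\gamma,\mathcal H}\big\}.\tag{10}$$
This gives the second and third terms of (4).

Next, (9) and (3) yield
$$E(h)\le\Delta_{\mathcal H}-\sum_{k=2}^{c-1}w_k(e_k(A)-b_k)\le\Delta_{\mathcal H}-w\delta_2,\tag{11}$$
where we note that $\delta_2=0$ if $c=2$. In particular, $E(h)\le\Delta_{\mathcal H}$. Average (11) and the first bound of (10) with weights $1-\theta$ and $\theta$. Since $(1-\theta)w=\theta$, the terms in $\delta_2$ cancel, and $E(h)\le\Delta_{\mathcal H}-\theta(\Delta_{\mathcal H}-\mathcal P_{\mathcal H})$. The last two bounds together give the first term of (4). □

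## C PROOF OF THEOREM 6

Let $A'=T[h,g]$ for any rule $T$. The networks $f_t$ of Lemma 9 have at most $|h|+|g|+Cc^4$ units. Comparing $h$ with $f_t$ in (5) and letting $t\to\infty$ gives
$$\mathcal R_L(h)\le\mathcal R(A')+\lambda(|g|+Cc^4)+\epsilon.$$
Bound the left side from below by (7), and bound $\mathcal R(A')$ by Lemma 11 or Lemma 12. The term $\mathcal T$ cancels, which gives the claim. □

## D PROOF OF THEOREM 7

In this appendix and the next, we describe a distribution by its conflict graph (see Dai et al., 2023). We leave masses unnormalized, since all the quantities compared scale linearly with the total mass.

Any finite graph on a vertex set $V$ can be realized as follows. Let the distance $D$ between distinct vertices be $2\gamma$ if they are adjacent and $3\gamma$ otherwise. This is a metric, and the Fréchet embedding $v\mapsto(D(v,u))_{u\in V}$ is an isometry into $(\mathbb R^V,\ell_\infty)$. We identify vertices with their images. The balls of two distinct vertices intersect exactly when the vertices are adjacent. In particular, the vertices whose balls contain a given point form a clique.

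**A concentration fact.** Choose $n$ with $\delta=e^{-n/18}\le\eta$. We claim that if $Q,Q'\subseteq\{0,1\}^n$ both have uniform measure greater than $\delta$, then some $\xi\in Q$ and $\xi'\in Q'$ are at Hamming distance greater than $2n/3$.

Let $F$ be the Hamming distance to $Q$. Changing one coordinate changes $F$ by at most $1$. By the inequality of McDiarmid (1989), each of the events $F\le\mathbb EF-n/6$ and $F\ge\mathbb EF+n/6$ has probability at most $e^{-2(n/6)^2/n}=\delta$. Since $\mathbb P[F=0]>\delta$, we get $\mathbb EF<n/6$, and so $\mathbb P[F\ge n/3]\le\delta$. Thus $F<n/3$ at the bitwise complement of some $\xi'\in Q'$, which proves the claim. This use of nearly antipodal points follows Bollobás and Erdős (1976).

**The distribution.** Let $a>0$ be a parameter. There are three types of vertices.

- For $i\in\mathcal Y$ and $\xi\in\{0,1\}^n$, a *cube vertex* $u=(i,\xi)$ has label $i$ and mass $2^{-n}$. Two cube vertices are adjacent if their labels differ and their Hamming distance exceeds $2n/3$.
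- Each cube vertex $u$ has a *leaf* $t_u$, adjacent only to $u$. It has mass $2^{-n}$ and any label different from that of $u$.
- For $j\in\mathcal Y$, a *hub* $v_j$ has label $j$ and mass $(1-\delta)a$. It is adjacent to all cube vertices whose label is not $j$.

Three pairwise Hamming distances sum to at most $2n$, so there is no triangle of cube vertices. Hence each clique either lies in a pair $\{u,t_u\}$ or consists of at most two cube vertices and at most one hub.

Every hypothesis errs on at least one vertex of each pair $\{u,t_u\}$. The leaves and hubs have pairwise disjoint balls and can all be classified robustly. Therefore $\mathcal R^*_{\ell_\gamma,\mathcal H}=c$.

**The hypothesis.** Consider the vertices whose balls contain $x'$. Let $A_1(x')$ be the set of labels of the leaves among them, and $A_2(x')$ that of the leaves and cube vertices. For $3\le k<c$, let $A_k(x')$ be the set of labels of all of them, and let $A_c(x')=\mathcal Y$. By the description of the cliques, $A$ is a chain map. Let $h=h_A$.

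The hypothesis $h$ classifies every leaf robustly. It misclassifies each cube vertex at a point shared with its leaf. It also misclassifies $v_j$ at a point shared with a cube vertex, since $A_2$ is nonempty there and does not contain $j$. With Lemma 1, this gives
$$\mathcal R_{\ell_\gamma}(h)=c+(1-\delta)ca,\qquad\mathcal R_L(h)\le c+(1-\delta)(1+w)ca.\tag{12}$$

**A lower bound on the surrogate risk.** Take any chain map. The rank of a vertex will mean the worst-case rank of its label. Each pair $\{u,t_u\}$ costs at least $2^{-n}$, and at least $(1+w)2^{-n}$ if $u$ has rank $3$ or more.

Call a label $i$ *kept* if more than a fraction $\delta$ of the cube vertices with label $i$ have rank at most $2$. Each label that is not kept adds at least $(1-\delta)w$ to the base cost $c$.

Suppose that two labels different from $j$ are kept. By the concentration fact, two adjacent cube vertices with these labels have rank at most $2$. Their balls and that of $v_j$ are pairwise intersecting axis-parallel boxes, so they have a common point. The top-two list at that point excludes $j$. Hence $v_j$ has rank at least $3$ and costs at least $(1-\delta)(1+w)a$.

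This applies to all $c$ hubs if at least three labels are kept. If exactly two are kept, it applies to $c-2$ hubs, and $c-2$ labels are not kept. Otherwise, at least $c-1$ labels are not kept. By Lemma 1,
$$\mathcal R^*_{L,\mathcal H}\ge c+(1-\delta)\mu,\qquad\mu=\min\big\{(1+w)ca,\ (c-2)(w+(1+w)a),\ (c-1)w\big\}.\tag{13}$$

**Choice of $a$.** With $E(h)$ as in Appendix B.4, (12) and (13) give $E(h)\ge(1-\delta)(\mu-wca)$. If the first entry attains the minimum in (13), then $h$ minimizes $\mathcal R_L$ and $\mu-wca=ca$.

- For $c\ge4$, take $a=\kappa_c$. The entries are $(c-1)w$, $(c-2)(2c-1)w/c$ and $(c-1)w$. The second is at least the first because $c^2-4c+2\ge0$. So $h$ is a minimizer and $E(h)\ge(1-\delta)c\kappa_c$.
- For $c=3$ and $a=\theta/2$, the entries are $3w/2$, $3w/2$ and $2w$. So $h$ is a minimizer and $E(h)\ge3(1-\delta)\theta/2$. For $\tau=0$, we have $\kappa_3=\theta/2$.
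- For $c=3$ and $a=\theta$, the entries are $3w$, $2w$ and $2w$. Using $w\theta=w-\theta$, we get $E(h)\ge3(1-\delta)(\theta-w/3)$.

Since $\mathcal R^*_{\ell_\gamma,\mathcal H}=c$, this proves (ii).

For (i), use the first or second choice. The labels are deterministic, so all $b_k$ vanish. Then (3), (12) and (13) give
$$\Delta_{\mathcal H}=(1-\delta)(1+w)ca=(1+w)\big(\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\big).$$
Since $1-\theta=1/(1+w)$, this proves (i). □

## E PROOF OF THEOREM 8

**The distribution.** Let $K=\lfloor c/2\rfloor$ and $\beta=2/K$. The vertices are the $K$-subsets $S$ and the $(K-1)$-subsets $Y$ of $\{1,\dots,c-1\}$. The edges are the pairs with $Y\subset S$. Realize this graph as in Appendix D.

Write $S^+=S\cup\{c\}$ and $Y^+=Y\cup\{c\}$. Let $n_1=\binom{c-1}{K}$ and $n_2=\binom{c-1}{K-1}$, and fix $W>(1+\beta)K^2n_1$. The masses are as follows.

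- At $S$, each label of $S$ has mass $(W+\beta)/n_1$, and the label $c$ has mass $W/n_1$.
- At $Y$, each label of $Y^+$ has mass $1/n_2$.

The constant prediction $c$ robustly classifies mass $1+W$. The standard Bayes classifier correctly classifies mass $1+W+\beta$. Hence $\mathcal M_{\ell_\gamma,\mathcal H}\le\beta$.

The support is finite, so $\mathcal R(A)$ takes finitely many values. By Lemma 1, $\mathcal R_L$ attains its minimum. Let $h$ be any minimizer. By the same lemma, $A=A^h$ minimizes $\mathcal R$. Write $r=r_A$.

**Step 1: reduction to orderings.** Let $\sigma=(\sigma_S)$ be a family of bijections $\sigma_S\colon S^+\to\{1,\dots,K+1\}$. For $y\in Y^+$, let $\bar\sigma_Y(y)=\max_{S\supset Y}\sigma_S(y)$. With uniform expectations, define
$$\mathrm{cost}(\sigma)=\frac{WK(K+1)}2+\beta\,\mathbb E_S\sum_{y\in S}(\sigma_S(y)-1)+\mathbb E_Y\sum_{y\in Y^+}(\bar\sigma_Y(y)-1).$$
Some chain map has risk at most $\mathrm{cost}(\sigma)$. Indeed, use the ordering $\sigma_S$ on $B(S)$, and use that of one fixed $S\supset Y$ on the rest of $B(Y)$. This is well defined because balls of vertices of the same type are disjoint. In particular,
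$$\mathcal R(A)\le WK(K+1)/2+(1+\beta)K^2.$$

The $i$-th smallest of the ranks $r(S,y)$, $y\in S^+$, is at least $i$. If these ranks were not exactly $1,\dots,K+1$ for some $S$, we would have $\mathcal R(A)\ge WK(K+1)/2+W/n_1$, contradicting the choice of $W$. So each $\sigma_S=r(S,\cdot)$ is a bijection from $S^+$ to $\{1,\dots,K+1\}$. From now on, $\sigma$ denotes this family.

For $k\le K+1$, we have $|I_k(S)|=k$, so $A_k=I_k(S)$ throughout $B(S)$. Considering a common point of $B(Y)$ and $B(S)$ for each $S\supset Y$ gives
$$r(Y,y)\ge\bar\sigma_Y(y)\qquad(y\in Y^+).\tag{14}$$
Thus $\mathcal R(A)\ge\mathrm{cost}(\sigma)$, and $\sigma$ minimizes the cost.

**Step 2: the label $c$ is often not first.** Let $\pi$ be the fraction of the sets $Y$ with $r(Y,c)=1$. By (14), every neighbor $S$ of such a set has $\sigma_S(c)=1$. Both endpoints of a uniformly random edge are uniformly distributed, so at least a fraction $\pi$ of the sets $S$ have $\sigma_S(c)=1$.

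Move $c$ to position $K+1$ in every $\sigma_S$, keeping the order of the other labels. The second term of the cost decreases by at least $\beta K\pi=2\pi$.

For the third term, fix $Y$ and let $s=\bar\sigma_Y(c)$ before the move. This value increases by $K+1-s$, and no other value increases. Suppose that $y\in Y$ has $\bar\sigma_Y(y)\ge s$. In each $\sigma_S$ with $S\supset Y$, either $y$ was behind $c$ and moves up by one, or its position was at most $s-1$. So $\bar\sigma_Y(y)$ decreases by at least $1$. At most $s-1$ of the $K-1$ labels of $Y$ have $\bar\sigma_Y(y)<s$, so at least $K-s$ values decrease. The third term therefore increases by at most $1$.

Minimality of $\sigma$ now gives $\pi\le\frac12$.

**Step 3: other labels cannot compensate.** Call $Y$ *good* if $r(Y,y)=1$ for some $y\in Y$, and *lost* if no label of $Y^+$ has rank $1$. Let $\zeta$ be the fraction of lost sets. The fraction of good sets is then $1-\pi-\zeta$.

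Let $Y$ be good with first label $y$, and let $z$ be one of the $c-K$ labels outside $Y^+$. By (14), $S=Y\cup\{z\}$ has first label $y$. Again by (14), its neighbor $Y'=S\setminus\{y\}$ is lost.

The map $(Y,z)\mapsto(Y',z)$ is injective. Otherwise, with $Z=Y'\setminus\{z\}$, there would be good sets $Z\cup\{y_1\}$ and $Z\cup\{y_2\}$ with first labels $y_1\ne y_2$. The ordering at $Z\cup\{y_1,y_2\}$ would then have two first labels.

Since $z\in Y'$ and $|Y'|=K-1$, counting pairs gives $(1-\pi-\zeta)(c-K)\le\zeta(K-1)$. Using $K(c-K)\ge(c^2-1)/4$, we obtain
$$\zeta\ge\frac{(1-\pi)(c-K)}{c-1}\ge\frac{c-K}{2(c-1)}=\beta\,\frac{K(c-K)}{4(c-1)}\ge\beta\,\frac{c+1}{16}.$$

The hypothesis $h$ robustly classifies mass at most $(1-\zeta)+W+\beta$. Comparing it with the constant prediction $c$ gives
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\ge\zeta-\beta\ge\Big(\frac c{16}-1\Big)\beta\ge\Big(\frac c{16}-1\Big)\mathcal M_{\ell_\gamma,\mathcal H}.$$
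Since $c\ge17$, the left side is positive. Corollary 5 then implies that $\mathcal M_{\ell_\gamma,\mathcal H}>0$. □
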